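\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathrm{Sym}_d}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Gated recurrent neural networks implement attention\\ by storing second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagonal linear recurrence placed between two multiplicative gates can reproduce any linear self-attention layer exactly. Zucchet et al.\ proved this by simulating keys, values and queries, and then compressed their network with two further arguments, one for invertible value matrices and one for low-rank weights. Here, we give a simpler proof. The recurrent layer stores the second moments of its inputs together with the current input, and attention is a quadratic function of this state. This reaches the compressed size directly, without any invertibility assumption. A version of the same argument, also a few lines long, yields all three of the original neuron counts at once. We additionally prove that the number of recurrent neurons it uses is minimal for every nonzero attention layer.
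\end{abstract}

\section{Introduction}

Linear self-attention can be evaluated recurrently, by keeping a running sum of outer products of values and keys \citep{katharopoulos,schlag}. This sum acts as a weight matrix that changes over time. In linear recurrent neural networks (RNNs) such as the one of \citet{orvieto}, by contrast, all weights are fixed and the past is held in neural activity.

\citet{zucchet} connected the two models. Their main result is that one diagonal linear recurrent layer with bilinear input and output gating implements any linear self-attention layer, exactly and on sequences of every length. For inputs of dimension $d$, their network has $d^2+d$ recurrent neurons: one for each entry of the key-value matrix and one for each entry of the query. When the value matrix is invertible, they reparametrize the layer so that keys equal values, which makes the key-value matrix symmetric and lowers the count to $d(d+1)/2+d$. When the value and key-query matrices have ranks $r$ and $s$, two singular value decompositions lower it to $rs+s$. We know of no later simplification. The recent embedding of \citet{arda}, for example, also assigns one recurrent coordinate to each entry of the matrix memory.

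We shorten the argument by changing what is stored. Attention depends on the past only through the second-moment matrix of the inputs, and this matrix is symmetric from the outset, so no reparametrization is needed. The fact itself is well known. It appears in Appendix~A.3 of \citet{zucchet}, where it serves to justify the reparametrization. \citet{yau} use the resulting weight-independent features to learn linear attention, and \citet{gai} use the same description to study depth. We also keep the two types of neurons of \citet{zucchet} and their use of the output gate. Our contribution is to build the recurrent state directly from second moments, so that the three neuron counts follow from one argument and the invertibility assumption disappears.

We then prove a matching lower bound, which determines the minimal number of recurrent neurons for every attention layer. This is an addition to the original result, and the construction does not depend on it.

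\section{Background}

\subsection{Linear self-attention}

A causal linear self-attention layer has weights $W_V\in\R^{d_v\times d}$ and $W_K,W_Q\in\R^{d_k\times d}$. It maps inputs $x_1,x_2,\ldots\in\R^d$ to
\begin{equation}\label{eq:attention}
y_t=\Big(\sum_{\tau\le t}(W_Vx_\tau)(W_Kx_\tau)^\top\Big)W_Qx_t=VS_tAx_t,
\end{equation}
where
\[
V:=W_V,\qquad A:=W_K^\top W_Q,\qquad S_t:=\sum_{\tau\le t}x_\tau x_\tau^\top .
\]
The second-moment matrix $S_t$ belongs to the space $\Sym$ of symmetric $d\times d$ matrices, which has dimension $d(d+1)/2$. We write $r=\rank V$ and $s=\rank A$. Both are at most $d$.

\subsection{Gated recurrent neural networks}\label{sec:rnn}

We use the model of \citet{zucchet}. A gated RNN with $n$ recurrent neurons and $m$ output gates starts from $h_0=0\in\R^n$ and computes
\begin{equation}\label{eq:rnn}
h_t=\lambda\odot h_{t-1}+(W^{\rm in}_{\rm m}\bar x_t)\odot(W^{\rm in}_{\rm x}\bar x_t),
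\qquad
\hat y_t=D\big((W^{\rm out}_{\rm m}h_t)\odot(W^{\rm out}_{\rm x}h_t)\big).
\end{equation}
The product $\odot$ is taken entrywise, and the readout $D$ has $m$ columns. As in the original construction, $\bar x_t=(x_t,1)$ is the input with a constant appended, and the output is read after $x_t$ has entered the state; we index time accordingly. The network \emph{implements} the layer if $\hat y_t=y_t$ for all input sequences and all $t$.

Read row by row, \eqref{eq:rnn} offers the following components, for any $a,b,c\in\R^d$.
\begin{itemize}
\item A \emph{memory neuron} has $\lambda=1$ and input rows $(a^\top,0)$ and $(b^\top,0)$. It holds $\sum_{\tau\le t}(a^\top x_\tau)(b^\top x_\tau)=a^\top S_tb$.
\item A \emph{forget neuron} has $\lambda=0$ and input rows $(c^\top,0)$ and $(0,\dots,0,1)$. It holds $c^\top x_t$.
\item An \emph{output gate} multiplies any two linear combinations of the neurons, given by its rows of $W^{\rm out}_{\rm m}$ and $W^{\rm out}_{\rm x}$. It adds to $\hat y_t$ this product times any fixed vector, given by its column of $D$.
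\end{itemize}

\section{Theoretical construction}

We first prove that gated RNNs implement attention using a recurrent layer that does not depend on the attention weights. We then give the version of the proof that adapts to their ranks.

\subsection{Key idea}

The network stores $S_t$ and $x_t$, and applies the attention weights only when reading its state.

\begin{theorem}\label{thm:main}
Every linear self-attention layer is implemented by a gated RNN with $d(d+1)/2+d$ recurrent neurons and $d^2$ output gates.
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_d$ be the standard basis. Store the entries $e_i^\top S_te_j$ with $i\le j$ in memory neurons, and the entries of $x_t$ in forget neurons. By \eqref{eq:attention},
\[
y_t=\sum_{i,j=1}^d (Ve_i)\,(S_t)_{ij}\,(Ax_t)_j .
\]
Here $(S_t)_{ij}=(S_t)_{ji}$ is a memory neuron and $(Ax_t)_j$ is a linear combination of forget neurons, so each term is one output gate.
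\end{proof}

\subsection{On the number of neurons}

Replacing the standard basis by rank factorizations gives the general count. The proof does not rely on Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:rank}
Every linear self-attention layer is implemented by a gated RNN with at most
\[
\min\{rs,\ d(d+1)/2\}+s
\]
recurrent neurons and $rs$ output gates.
\end{theorem}

\begin{proof}
Write $V=\sum_{i=1}^r u_ia_i^\top$ and $A=\sum_{j=1}^s b_jc_j^\top$, so that
\begin{equation}\label{eq:expansion}
y_t=\sum_{i=1}^r\sum_{j=1}^s u_i\,(a_i^\top S_tb_j)\,(c_j^\top x_t).
\end{equation}
Among the $rs$ linear forms $S\mapsto a_i^\top Sb_j$ on $\Sym$, choose a maximal linearly independent subfamily. Its size $p$ is at most $rs$ and at most $\dim\Sym$. Store the values of these $p$ forms at $S_t$ in memory neurons, and the $s$ numbers $c_j^\top x_t$ in forget neurons. Every scalar factor in \eqref{eq:expansion} is then a linear combination of neurons, so each term is one output gate.
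\end{proof}

Theorem~\ref{thm:rank} contains each of the three original counts, as Table~\ref{tab:counts} shows. The other features of the original construction are preserved: every entry of $\lambda$ is $0$ or $1$, there are at most $d^2$ output gates, and for square attention weights the network has $O(d^4)$ parameters.

\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
\toprule
Neurons & Original assumption & Original argument & From Theorem~\ref{thm:rank}\\
\midrule
$d^2+d$ & none & simulate keys, values and queries & $r,s\le d$\\
$d(d+1)/2+d$ & $W_V$ or $W_K$ invertible & reparametrize, simulate, remove duplicates & $s\le d$\\
$rs+s$ & none & take two SVDs, simulate, remove zeros & immediate\\
\bottomrule
\end{tabular}
\caption{The three bounds of \citet[Appendices A.1, A.3 and A.4]{zucchet} follow from Theorem~\ref{thm:rank}, with no assumption on the weights.}
\label{tab:counts}
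\end{table}

\subsection{Implications for related architectures}

A layer with several heads outputs a sum of terms of the form \eqref{eq:attention}, all with the same $S_t$ and $x_t$. The $d(d+1)/2+d$ neurons of Theorem~\ref{thm:main} therefore serve any number of heads, and only the output gates have to be repeated.

\citet{zucchet} also consider side gating, in which the output is $D((W^{\rm side}x_t)\odot h_t)$. Equation~\ref{eq:expansion} covers this model too: the neuron $(i,j)$ holds $a_i^\top S_tb_j$, is gated by $c_j^\top x_t$, and is read out along $u_i$. This takes $rs\le d^2$ neurons. Appendix~\ref{app:side} shows that $d(d+1)/2$ neurons also always suffice. We do not revisit their separate discussion of architectures with sigmoid gates.

\section{Gated RNNs cannot use fewer neurons}

We now show that the $p+s$ neurons of Theorem~\ref{thm:rank} are necessary. First note that $p$ depends only on the layer. The $u_i$ are linearly independent, as are the $c_j$, so the matrices $u_ic_j^\top$ are linearly independent. The numbers $a_i^\top Sb_j$ are the coordinates of $VSA$ along these matrices. Hence $p$ is the rank of the linear map $S\mapsto VSA$ on $\Sym$.

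\subsection{Three tokens force the lower bound}

A layer with $V=0$ needs no neurons, so we exclude it. The argument below is in the spirit of the Hankel rank bound for linear systems \citep{ho}: we extract from the outputs a pairing that factors through the state space.

\begin{theorem}\label{thm:lower}
If $V\ne0$, every gated RNN that agrees with the layer on all sequences of length three has at least $p+s$ recurrent neurons.
\end{theorem}

\begin{proof}
The input gating is a polynomial of degree at most two in $x$, so it equals $g_0+Lx+P(xx^\top)$ for linear maps $L:\R^d\to\R^n$ and $P:\Sym\to\R^n$. The output equals $\frac12B(h_t,h_t)$ for a symmetric bilinear map $B:\R^n\times\R^n\to\R^{d_v}$. Set $\Lambda=\mathrm{diag}(\lambda)$, $P_1=\Lambda P$ and $P_2=\Lambda^2P$. On the input $(x_1,x_2,x_3)=(w,z,x)$, we have
\[
h_3=\mathrm{const}+\Lambda^2Lw+P_2(ww^\top)+\Lambda Lz+P_1(zz^\top)+Lx+P(xx^\top),
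\]
and by assumption
\[
\tfrac12B(h_3,h_3)=V(ww^\top+zz^\top+xx^\top)Ax .
\]
Comparing the terms whose degrees in $(w,z,x)$ are $(0,2,1)$, $(2,0,1)$ and $(2,2,0)$ gives
\begin{align}
B\big(Lx,P_1(S)\big)&=VSAx,\label{eq:b1}\\
B\big(Lx,P_2(ww^\top)\big)&=(Vw)(w^\top Ax),\label{eq:b2}\\
B\big(P_1(S),P_2(ww^\top)\big)&=0\label{eq:b3}
\end{align}
for $S=zz^\top$. Such matrices span $\Sym$, so these identities hold for all $S\in\Sym$.

By \eqref{eq:b1}, $P_1(S)=0$ implies $VSA=0$. Thus $\dim\im P_1\ge p$.

Next, suppose that $Lx\in\im P_1$. By \eqref{eq:b2} and \eqref{eq:b3}, $(Vw)(w^\top Ax)=0$ for all $w$. Since $Vw\neq0$ on a dense set of $w$, this forces $Ax=0$. The map $\R^d\to\R^n/\im P_1$ induced by $L$ therefore has its kernel inside $\ker A$, and so has rank at least $s$. We conclude that $n\ge\dim\im P_1+s\ge p+s$.
\end{proof}

The proof uses neither that $\Lambda$ is diagonal nor that $h_0=0$. Dense recurrent connectivity and a learned initial state thus save no neurons.

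\subsection{The minimum has a closed form}

Let $k$ be the dimension of the intersection of the row space of $V$ with the column space of $A$. Counting monomials gives $p=rs-k(k-1)/2$; see Appendix~\ref{app:count}. By Theorems~\ref{thm:rank} and~\ref{thm:lower}, the minimal number of recurrent neurons for a layer with $V\ne0$ is
\[
n_{\min}=rs-\frac{k(k-1)}2+s .
\]
\citet[Section 3.2]{zucchet} describe $d(d+1)/2+d$ as minimal for invertible $V$, but prove only that it suffices. For invertible $V$ we have $r=d$ and $k=s$, and $n_{\min}$ is strictly increasing in $s$ for $0\le s\le d$. Their count is therefore minimal exactly when $A$ is invertible too.

The formula agrees with their experiments. For full-rank weights and $d=4$ it gives $14$, the number of neurons that remain in their trained network after pruning. For $d=12$ and $r=s=6$, generic weights have $k=0$ and it gives $42$, the size at which they report a transition in the loss.

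\section{Discussion}

Gated RNNs implement linear self-attention because they can store the pair $(S_t,x_t)$ and attention is bilinear in this pair. From this viewpoint, the savings due to symmetry and to low rank have the same cause: it is enough to store a basis of the linear forms of $S_t$ that the layer reads.

The lower bound concerns exact implementation and counts recurrent neurons only. It does not address approximation on a given input distribution, the number of nonzero weights, or which solution gradient descent finds.

\appendix

\section{Additional details about the neuron counts}

\subsection{Number of memory neurons}\label{app:count}

A linear form on $\Sym$ is determined by its values on the matrices $xx^\top$. The $a_i$ span the row space of $V$, and the $b_j$ span the column space of $A$. Hence $p$ is the dimension of the span of the polynomials $(a^\top x)(b^\top x)$, with $a$ in the first space and $b$ in the second.

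Take a basis $f_1,\dots,f_k$ of the intersection and extend it to a basis of each of the two spaces. The resulting $r+s-k$ vectors are linearly independent, so their inner products with $x$ are part of a coordinate system on $\R^d$. In these coordinates, the $rs$ products of basis elements are monomials. Two of them coincide only through
\[
(f_i^\top x)(f_j^\top x)=(f_j^\top x)(f_i^\top x),\qquad 1\le i<j\le k .
\]
Distinct monomials are linearly independent, so $p=rs-k(k-1)/2$.

\subsection{Using symmetry with side gating}\label{app:side}

\citet{zucchet} remark, without details, that the saving due to symmetry carries over to side gating. Some care is needed, because each neuron now has a single gate, whereas $(S_t)_{ij}$ has to be multiplied by both $(Ax_t)_i$ and $(Ax_t)_j$. We use instead the classical expansion of a graph Laplacian as a sum over edges. Related ways to multiply a symmetric matrix by a vector with about $d^2/2$ products appear in \citet{ye} and \citet{solomonik}.

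For $x\in\R^d$, let $\ell_i(x)=e_i^\top x$ for $1\le i\le d$, and set $\ell_0=-(\ell_1+\dots+\ell_d)$ and $e_0=0$. Then
\[
xx^\top=-\sum_{0\le i<j\le d}\ell_i(x)\ell_j(x)\,(e_i-e_j)(e_i-e_j)^\top .
\]
Indeed, the off-diagonal entry $(i,j)$ of the right-hand side is $\ell_i(x)\ell_j(x)$, and its $i$-th diagonal entry is $-\ell_i(x)\sum_{0\le j\le d,\,j\ne i}\ell_j(x)=\ell_i(x)^2$. For each pair $0\le i<j\le d$, let a memory neuron hold $h_{t,ij}=-\sum_{\tau\le t}\ell_i(x_\tau)\ell_j(x_\tau)$. Summing the identity over time and substituting into \eqref{eq:attention} gives
\[
y_t=\sum_{0\le i<j\le d}V(e_i-e_j)\;h_{t,ij}\;\big((e_i-e_j)^\top Ax_t\big).
\]
Each neuron is multiplied by a single linear form of $x_t$, so this is a side-gated network with $d(d+1)/2$ neurons.

\end{document}
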